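# The Price of Bandwidth: Matching Upper and Lower Bounds for Non-Convex SGD with Cyclical Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandwidth-based step-size may move freely between $m\delta(t)$ and $M\delta(t)$. The known rates for non-convex SGD are the same inside such a band as on its boundaries, but they assume that the expected loss stays bounded. We remove this assumption for isotropic gradient noise and find that the width of the band has a price. For $\delta(t)=1/\sqrt t$ and $m<M$, the worst-case loss is $\Theta((M-m)^2\ln T)$, and the worst-case squared gradient norm is $\Theta\big((M-m)^2\ln T/(m\sqrt T)\big)$. In contrast, every monotone step-size in the band keeps the loss bounded and attains $O(1/\sqrt T)$. The lower bounds use additive Gaussian noise, a dimension independent of $T$, and cosine, triangular or linear cycles. For the step-decay band, the same construction shows that the worst-case error need not tend to zero.

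## 1 Introduction

Cyclical step-sizes, such as cosine annealing with restarts [12] and the triangular policy [17], are standard in the training of neural networks. Wang and Johansson [19] analyze them together by requiring only that
$$m\delta(t)\le \eta_t\le M\delta(t) \tag{1}$$
for a decreasing boundary function $\delta$. On smooth non-convex problems, they show that stochastic gradient descent (SGD) with any such step-size has the same rate as on the boundaries. For $\delta(t)=1/\sqrt t$, this rate is $O(1/\sqrt T)$.

Their theorems assume that $\mathbb E f(x_t)-f^*\le\Delta_0$ along the run. They support this assumption by the diffusion analysis of Shi, Su and Jordan [16], in which the noise is isotropic and Gaussian [19, Remark 3.2]. However, $\Delta_0$ depends on the step-size, so it could conceal a difference between the interior of the band and its boundaries.

We show that it does. The step-size of SGD acts as a temperature. A falling temperature can raise the expected loss only by a bounded amount. An oscillating temperature can drive a heat engine that lifts the iterate a little in every cycle. We determine the largest power of such an engine up to an absolute constant.

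### 1.1 Contributions

- We prove that the expected loss in the $1/\sqrt t$-band is at most $O(1)+2L\sigma^2(M-m)^2\ln T$ under isotropic Gaussian noise. For monotone step-sizes it is bounded, which gives the anytime rate $O(1/\sqrt T)$ with no assumption on the trajectory (Theorem 3.2).
- We extend these bounds to non-Gaussian isotropic noise, and show that slow cycles and fast cycles also keep the loss bounded (Theorem 3.3). This addresses the closing question of [19], which asks for narrower classes with stronger guarantees.
- We prove matching lower bounds. In every band of positive width, a cyclical step-size drives the loss to infinity on one fixed coercive function (Theorem 4.1). The extra factor $\ln T$ in the rate is unavoidable even for the best iterate (Theorem 4.2).
- We show that, without the boundedness assumption, the step-decay rates $O(\ln T/\sqrt T)$ and $O(1/\sqrt T)$ of [19] become $\Omega(1)$ and $\Omega(1/\ln T)$ (Theorem 4.4).

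### 1.2 Related Work

**Upper bounds for SGD.** The analysis of Ghadimi and Lan [9] gives $O(\ln T/\sqrt T)$ for $1/\sqrt t$ step-sizes. Wang, Magnússon and Johansson [20] remove the logarithm when the function values are bounded. Bands were introduced by Wang and Yuan [21] for strongly convex problems and carried to non-convex problems in [19]. To our knowledge, the logarithm had not been removed for general smooth functions without such a boundedness condition, even for Gaussian noise.

**Lower bounds for SGD.** The closest work is that of Drori and Shamir [5]. In their construction, each step adds a multiple of $L\sigma^2\eta_t^2$ to the loss. It uses dimension $T$ and noise along a new coordinate at every step. It applies equally to all step-sizes, so it cannot separate a band from its boundaries. Logarithmic lower bounds are also known for the last iterate in non-smooth convex optimization [2, 10], which is a different setting and criterion.

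**The step-size as a temperature.** The Gaussian noise model is used in [14, 16] to study learning-rate decay. Free-energy and Girsanov arguments are established tools for simulated annealing [13] and Langevin sampling [1, 4]. Tsipory et al. [18] use the second law of thermodynamics to control training at a fixed temperature. Lemma 3.1 adapts these ideas. In physics, temperature oscillations are known to move a particle against a load [15], and the maximal power of an engine is known to be quadratic in a small temperature gap [3, 7]. These results motivated our construction, but they do not treat a discrete recursion with a vanishing step-size on a fixed objective.

**Organization.** Section 2 fixes the setting. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Set-Up

SGD starts from a deterministic point $x_1\in\mathbb R^d$ and iterates
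$$x_{t+1}=x_t-\eta_t(\nabla f(x_t)+\xi_t).$$
The step-sizes are deterministic and satisfy (1) with $0<m\le M\le 1/L$. We write $w=M-m$ and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_{t-1})$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(x_1)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2.** For some $\sigma>0$, one of the following holds.

(a) The $\xi_t$ are independent with law $N(0,\sigma^2I/d)$.

(b) Given $\mathcal F_t$, the vector $\xi_t$ has mean zero, covariance $\sigma^2I/d$, and third absolute moment at most a constant $\mu_3$.

Both cases satisfy the variance condition of [19]. Put $F_t=\mathbb Ef(x_t)-f^*$ and $G_t=\mathbb E\|\nabla f(x_t)\|^2$. For $\delta(t)=1/\sqrt t$, the output $\hat x_T$ is drawn from $x_1,\dots,x_T$ with weights $\sqrt t$. The argument of [19, Theorem A.1], recalled in Appendix A, gives
$$\mathbb E\|\nabla f(\hat x_T)\|^2\le\frac{3\max_{t\le T}F_t+\frac32L\sigma^2M^2}{m\sqrt T}. \tag{2}$$

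A *profile* is a 1-periodic function $\psi:\mathbb R\to[0,1]$ with bounded variation on $[0,1]$, such that $\psi\ge\frac34$ on $[0,\frac18)$ and $\psi\le\frac14$ on $[s_0,s_0+\frac18)$ for some $s_0\in[\frac18,\frac78]$. Examples on $[0,1)$ are the cosine profile $(1+\cos\pi s)/2$, the triangular profile $|1-2s|$ and the linear profile $1-s$. The associated cyclical step-sizes are
$$\eta_t=t^{-p}\big(m+w\,\psi(t^\gamma/\lambda)\big),\qquad\lambda>0. \tag{3}$$
Near iteration $t$, a cycle lasts on the order of $t^{1-\gamma}$ iterations.

## 3 Non-asymptotic Upper Bounds for SGD with Bandwidth-based Step-Size

In this section $\delta(t)=1/\sqrt t$. The usual descent inequality charges $L\sigma^2\eta_t^2/2$ for the noise in each step, and these charges sum to order $\ln T$. We charge the noise to the entropy of the iterate instead.

For a random vector $z$ with differential entropy $\operatorname{Ent}(z)$, define
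$$h(z)=\tfrac2d\operatorname{Ent}(z)-\ln(2\pi e/d).$$
Thus $h=\ln Q$ for the law $N(0,QI/d)$.

**Lemma 3.1.** *Let $f$ be 1-smooth and bounded below. Let $z,b$ be square-integrable random vectors with $h(z)$ finite. Let $z'=z-b+W$, where $W\sim N(0,QI/d)$ is independent of $(z,b)$. Then for every $\theta>0$,*
$$\mathbb Ef(z')-\mathbb Ef(z)\le\frac\theta4\big(h(z')-h(z)\big)+\frac{\theta}{2Q}\mathbb E\Big\|b-\frac Q\theta\nabla f(z)\Big\|^2+\frac{Q}{4\theta}\big(\mathbb E\|b\|^2+Q\big).$$

The parameter $\theta$ is a reference step-size. For one SGD step, the middle term is quadratic in $\theta-\eta_t$. This is the source of the factor $(M-m)^2$ below.

**Theorem 3.2.** *Under Assumptions 1 and 2(a), every step-size in the $1/\sqrt t$-band satisfies, for all $T\ge1$,*
$$F_T\le C\Big(\Delta+L\sigma^2M^2\ln\frac{e}{Lm}\Big)+2L\sigma^2(M-m)^2\ln T,$$
*where $C$ is an absolute constant. If the step-size is non-increasing, the last term can be omitted.*

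**Optimal rate for monotone step-sizes.** By (2), every non-increasing step-size in the band attains $O(1/\sqrt T)$ simultaneously for all $T$, with a constant independent of the dimension. This order cannot be improved. Indeed, on $f(x)=L\|x\|^2/2$ we have $G_{t+1}=(1-L\eta_t)^2G_t+L^2\sigma^2\eta_t^2$, so $G_t=\Omega(1/\sqrt t)$.

### 3.1 Non-Gaussian Noise and Cyclical Step-Sizes

**Theorem 3.3.** *Under Assumptions 1 and 2(b), every step-size in the $1/\sqrt t$-band satisfies*
$$F_T\le C'+4L\sigma^2(M-m)^2\ln T,$$
*where $C'$ depends only on $L,\Delta,\sigma,\mu_3,d$ and the step-size sequence. The last term can be omitted in each of these cases:*

*(i) $\sum_t|\eta_{t+1}-\eta_t|\ln t<\infty$;*

*(ii) the step-size is (3) with $p=\frac12$, and either $\frac12<\gamma<1$, or $\gamma=1$ and $\lambda$ is an integer.*

**Remark 3.4 (Slow and fast cycles).** Case (i) includes monotone step-sizes and cycles whose lengths double. It also includes (3) with $p=\frac12$ and $0<\gamma<\frac12$, since the variation of $\eta_t$ on $[2^j,2^{j+1}]$ is then $O(2^{j(\gamma-1/2)})$. Case (ii) includes cycles of a fixed length. The exponent $\gamma=\frac12$ is left out, and the next section shows that it must be.

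## 4 Lower Bounds for SGD with Bandwidth-based Step-Size

Fix $m<M$, a profile $\psi$, an exponent $p\in[0,\frac12]$ and a number $\lambda_0\ge10^4$. If $M\le2m$, the *resonant step-size* is (3) with
$$\gamma=1-p,\qquad \lambda=\lambda_0/(LM).$$
If $M>2m$, it is the resonant step-size of the sub-band $[M/2,M]$. The step-sizes in each cycle then sum to order $1/L$.

Throughout this section, the noise satisfies Assumption 2(a), and $d$ is any integer with
$$d\ge C\,\big(M/(M-m)\big)^4.$$
The positive constants $c,C$ depend only on $\lambda_0$. They are absolute for $\lambda_0=10^4$.

**Theorem 4.1.** *There are a coercive $L$-smooth function $f$, a point $x_1$ and an integer $T_*$ such that SGD with the resonant step-size satisfies, with probability at least $9/10$,*
$$f(x_T)-f^*\ge cL\sigma^2(M-m)^2\sum_{t\le T}t^{-2p}\qquad\text{for all }T\ge T_*.$$
*The initial gap is at most $\sigma^2(M-m)$. If $p>0$, it can be made smaller than any given $\Delta>0$.*

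For $p=\frac12$, this matches Theorem 3.2. On the same function, both boundary step-sizes keep the expected loss bounded.

**How the example works.** Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. The vector $y$ lies in a quadratic well, so its norm follows the current step-size and serves as a thermometer. The coordinate $u$ slides down a gentle slope interrupted by gates. A large $\|y\|$ opens one set of gates, and a small $\|y\|$ opens the other. As in a flight of canal locks, $u$ passes two gates per cycle and ends higher than it began.

The height gained can then be spent on a long descent, during which the gradient stays large.

**Theorem 4.2.** *Let $\Delta>0$. For every sufficiently large $T$, there are a step-size in the $1/\sqrt t$-band and a function satisfying Assumption 1 such that, with probability at least $3/4$,*
$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge c\,\frac{L\sigma^2(M-m)^2}{m}\cdot\frac{\ln T}{\sqrt T}.$$
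*If $M\le2m$, the step-size is the resonant one with $p=\frac12$.*

**The price of bandwidth.** Theorem 3.2 and (2) give the same expression as an upper bound, with $6+o(1)$ in place of $c$. The leading term is therefore sharp in $L,\sigma,m,M$ and $T$, and no rule for selecting an iterate improves its order. Combining this with Theorem 3.3 and Remark 3.4 gives a classification.

**Corollary 4.3.** *Let $m<M\le2m$, and use (3) with $p=\frac12$, $\lambda=\lambda_0/(LM)$ and $0<\gamma<1$. For fixed $d$ as above, the supremum of $\mathbb E\|\nabla f(\hat x_T)\|^2$ over Assumption 1 is $\Theta(\ln T/\sqrt T)$ if $\gamma=\frac12$, and $\Theta(1/\sqrt T)$ otherwise.*

### 4.1 Lower Bounds for the Step-Decay Band

Fix $\alpha>1$. In stage $j$, the step-size lies in $[m\alpha^{1-j},M\alpha^{1-j}]$ for $S_j$ iterations, and the run stops after $T$ iterations. Up to rounding, Theorems 3.1 and 3.3 of [19] use
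$$\text{(A)}\quad S_j=\lceil 2T/\log_\alpha T\rceil,\qquad\qquad\text{(B)}\quad S_j=\lceil\sqrt T\alpha^{j-1}\rceil.$$

**Theorem 4.4.** *Use the resonant step-size with $p=0$ in the first stage, and any step-sizes in the band afterwards. For every sufficiently large $T$, there is an $L$-smooth $f$ with $f(x_1)-f^*\le\sigma^2(M-m)$ such that, with probability at least $3/4$,*
$$\min_{S_1\le t\le T}\|\nabla f(x_t)\|^2\ge c\,\frac{L\sigma^2(M-m)^2}{M}\times\begin{cases}1-1/\alpha&\text{in case (A)},\\ 1/\log_\alpha T&\text{in case (B)}.\end{cases}$$

**Remark 4.5 (Comparison with [19]).** The output rule of [19] selects the first stage with probability at most $1/2$, so its expected error obeys the same lower bounds. This does not contradict the theorems of [19]. It shows that their $\Delta_0$ cannot be bounded, uniformly in $T$, in terms of the initial gap and $L,\sigma,m,M,\alpha,d$. Our example uses many cycles in the first stage, whereas the step-decay experiments of [19] use at most one per stage.

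## 5 Conclusion

Under isotropic noise, the $1/\sqrt t$-band is worse than its boundaries by a logarithmic term whose coefficient is quadratic in the width. Monotone step-sizes, slow cycles and fast cycles avoid this term. Cycles whose length is a sufficiently large multiple of $\sqrt t$ incur it.

Our absolute constants are far from each other, and the dimension of the example, though fixed, is very large. For step-decay we prove lower bounds only. The sharp dependence on the width in low dimension remains open, as do the corresponding questions for momentum and adaptive step-sizes.

## A Proofs for Section 3

In both appendices we take $L=\sigma=1$, so that $M\le1$. The general case reduces to this one on replacing $x,f,\eta_t,\xi_t$ by $Lx/\sigma$, $Lf/\sigma^2$, $L\eta_t$, $\xi_t/\sigma$.

Smoothness gives
$$F_{t+1}\le F_t-\tfrac12\eta_tG_t+\tfrac12\eta_t^2. \tag{4}$$
Multiplying by $2t/m$ and summing yields $\sum_{t\le T}\sqrt t\,G_t\le T(2\max_{t\le T}F_t+M^2)/m$, which proves (2). For non-increasing weights $c_t\ge0$, summation of (4) gives
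$$\sum_{t\le T}c_t\eta_tG_t\le2c_1\Delta+\sum_{t\le T}c_t\eta_t^2. \tag{5}$$
By Cauchy–Schwarz and (5),
$$\mathbb E\|x_t-x_1\|^2\le2Mt(2\Delta+M^2t)+2M^2t\le4M^2t^2(1+\Delta/M). \tag{6}$$

We use two standard entropy bounds: $h(z)\le\ln\mathbb E\|z-x_1\|^2$, and $h(z+W)\ge\ln Q$ for an independent $W\sim N(0,QI/d)$. We also use summation by parts. If $h_k\le U_k$ and $\theta_k>0$, then
$$\sum_{k=j}^{K}\theta_k(h_{k+1}-h_k)\le\theta_j(U_j-h_j)+\sum_{k=j}^K\theta_k(U_{k+1}-U_k)+\sum_{k=j+1}^K(\theta_k-\theta_{k-1})_+(U_k-h_k). \tag{7}$$

**Proof of Lemma 3.1.** We use the following form of Girsanov's theorem [6, 11]. If $B$ is a standard Brownian motion and $a$ is progressively measurable, the law of $B+\int_0^\cdot a_s\,ds$ has relative entropy at most $\frac12\mathbb E\int\|a_s\|^2ds$ with respect to Wiener measure.

Take $B$ independent of $(z,b)$, and put $X_s=z-sb/Q+B_s/\sqrt d$. Then $X_Q$ has the law of $z'$. For $\iota>0$, let $\Phi(x)=f(x)/\theta+\iota\|x\|^2/2$. The probability measure $\nu\propto e^{-2d\Phi}$ is invariant for
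$$dY_s=-\nabla\Phi(Y_s)\,ds+dB_s/\sqrt d.$$
The process $X$ solves this equation with $B$ shifted by the drift $\sqrt d\,(\nabla\Phi(X_s)-b/Q)$. Since $\nabla\Phi$ is Lipschitz, the solution is a measurable function of the initial point and the driving path. The chain rule and data processing for relative entropy therefore give
$$\mathrm{KL}(z'\|\nu)\le\mathrm{KL}(z\|\nu)+\frac d2\int_0^Q\mathbb E\|b/Q-\nabla\Phi(X_s)\|^2ds.$$
Here $\mathrm{KL}(z\|\nu)=2d\,\mathbb E\Phi(z)-\operatorname{Ent}(z)+\text{const}$. Cancel the constant, multiply by $\theta/(2d)$ and let $\iota\to0$. This gives
$$\mathbb Ef(z')-\mathbb Ef(z)\le\frac\theta4\big(h(z')-h(z)\big)+\frac\theta4\int_0^Q\mathbb E\|b/Q-\nabla f(X_s)/\theta\|^2ds.$$
The integrand is at most $2\mathbb E\|b/Q-\nabla f(z)/\theta\|^2+2\theta^{-2}(s^2\mathbb E\|b\|^2/Q^2+s)$. Integrating proves the lemma. ∎

**Proof of Theorem 3.2.** Put $\Delta_1=\Delta+M^2\ln(e/m)$ and $j=\lceil M^{-2}\rceil+1$. By (4), $F_T\le C\Delta_1$ for $T\le j$.

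Let $\theta_t$ be non-increasing with $\eta_t\le\theta_t\le M/\sqrt t$. Apply Lemma 3.1 with $z=x_t$, $b=\eta_t\nabla f(x_t)$ and $Q=\eta_t^2$. Writing $h_t=h(x_t)$, we obtain for $t\ge j$
$$F_{t+1}-F_t\le\frac{\theta_t}4(h_{t+1}-h_t)+\frac{(\theta_t-\eta_t)^2}{2\theta_t}G_t+\frac{\eta_t^3}4(G_t+1). \tag{8}$$
The entropy bounds and (6) give
$$\ln(m^2/t)\le h_t\le U_t:=\ln(4M^2t^2)+\Delta/M.$$
Since $\theta_j\le M^2$ and $j\le3/M^2$, inequality (7) bounds the sum of the first terms in (8) by
$$M^2\ln(4M^2j^3/m^2)+M\Delta+2M\sum_{t\ge j}t^{-3/2}\le C\Delta_1.$$
The last terms also sum to at most $C\Delta_1$, by (5) with $c_t=M^2/t$.

If $\eta_t$ is non-increasing, take $\theta_t=\eta_t$. The middle terms then vanish.

For a general step-size with $M\le2m$, take $\theta_t=M/\sqrt t$. The middle term is at most $(w/M)^2\eta_tG_t$, so by (5) these terms sum to at most $C\Delta_1+w^2\ln T$.

If $M>2m$, then $M^2\le4w^2$, and (4) alone gives $F_T\le\Delta+M^2/2+2w^2\ln T$. ∎

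**Proof of Theorem 3.3.** Constants in this proof have the same dependencies as $C'$.

*Step 1: blocks.* Fix $\beta\in(\frac6{13},\frac12)$, and in case (ii) also require $\beta>1-\gamma$. Set $a_1=1$, $n_k=\lceil a_k^\beta\rceil$, $a_{k+1}=a_k+n_k$ and $J_k=[a_k,a_{k+1})$. Define
$$\Lambda_k=\sum_{t\in J_k}\eta_t\asymp a_k^{\beta-1/2},\qquad Q_k=\sum_{t\in J_k}\eta_t^2\asymp a_k^{\beta-1},\qquad\hat\eta_k=Q_k/\Lambda_k.$$
The number $\hat\eta_k$ is a weighted average of the step-sizes in $J_k$. Write $g_k=\nabla f(x_{a_k})$ and $\bar G_k=G_{a_k}$.

The discrete Gronwall inequality in $L^2$ gives, for $t\in J_k$,
$$\mathbb E\|x_t-x_{a_k}\|^2\le C(\Lambda_k^2\bar G_k+Q_k). \tag{9}$$
Since $\Lambda_k\to0$, it follows that $\bar G_k\le2G_t+CQ_k$ for large $k$. Hence
$$\Lambda_k\bar G_k\le2\sum_{t\in J_k}\eta_tG_t+C\Lambda_kQ_k. \tag{10}$$
Put $R_k=\Lambda_k\bar G_k+Q_k$. By (5) and (10),
$$\sum_ka_k^{-\tau}R_k\le C_\tau\qquad\text{for every }\tau>0. \tag{11}$$

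*Step 2: Gaussian coupling.* Let $Y_k=-\sum_{t\in J_k}\eta_t\xi_t$, and condition on $\mathcal F_{a_k}$. The conditional covariances of the $\xi_t$ are deterministic. Lindeberg's replacement argument therefore compares $Y_k/\sqrt{Q_k}$ with $N(0,I/d)$, on a smooth test function $\varphi$, with error at most $C\|\nabla^3\varphi\|_\infty n_k^{-1/2}$.

Mollifying a 1-Lipschitz test function at scale $s$ bounds the 1-Wasserstein distance between these laws by $C(s+s^{-2}n_k^{-1/2})$. Take $s=n_k^{-1/6}$. Using fresh auxiliary randomness, realize a conditionally optimal coupling of $Y_k$ with $W_k\sim N(0,Q_kI/d)$. Then $W_k$ is independent of $\sigma(\mathcal F_{a_k},W_1,\dots,W_{k-1})$.

Both vectors have third moment $O(Q_k^{3/2})$, by Burkholder's inequality. Hence
$$\mathbb E\|Y_k-W_k\|^2\le\big(\mathbb E\|Y_k-W_k\|\cdot\mathbb E\|Y_k-W_k\|^3\big)^{1/2}\le CQ_kn_k^{-1/12}.$$

Set $z_{k+1}=x_{a_k}-\Lambda_kg_k+W_k$ and $e_{k+1}=x_{a_{k+1}}-z_{k+1}$. Then
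$$e_{k+1}=Y_k-W_k-\sum_{t\in J_k}\eta_t(\nabla f(x_t)-g_k).$$
By (9),
$$\mathbb E\|e_{k+1}\|^2/\Lambda_k\le CQ_ka_k^{1/2-13\beta/12}+C\Lambda_kR_k. \tag{12}$$
The right side is summable by (11) and the choice of $\beta$.

*Step 3: free energy.* Let $\theta_k\asymp a_k^{-1/2}$. For $k\ge2$, apply Lemma 3.1 with $z=z_k$, $b=\Lambda_kg_k-e_k$ and $W=W_k$. We have
$$b-\frac{Q_k}{\theta_k}\nabla f(z_k)=\Lambda_k\Big(1-\frac{\hat\eta_k}{\theta_k}\Big)g_k+O(\|e_k\|).$$
Therefore
$$\mathbb Ef(z_{k+1})-\mathbb Ef(z_k)\le\frac{\theta_k}4\big(h(z_{k+1})-h(z_k)\big)+\frac{(\theta_k-\hat\eta_k)^2}{\theta_k\hat\eta_k}\Lambda_k\bar G_k+\frac{C\,\mathbb E\|e_k\|^2}{\Lambda_k}+C\Lambda_kR_k.$$
The last two terms are summable. By (6) and (12),
$$\ln Q_{k-1}\le h(z_k)\le U_k:=C+2\ln a_k,$$
and $\sum_k\theta_k(U_{k+1}-U_k)<\infty$.

Smoothness gives $|\mathbb Ef(x_{a_k})-\mathbb Ef(z_k)|\le\Lambda_k\bar G_k+C\,\mathbb E\|e_k\|^2/\Lambda_k$. This is bounded, because $\bar G_k\le2F_{a_k}=O(\ln a_k)$. Also $F_t\le F_{a_k}+Q_k/2$ on $J_k$. Summing and using (7), we obtain
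$$F_T\le C+C\sum_{k\ge2}(\theta_k-\theta_{k-1})_+\ln a_k+\sum_{k:\,a_{k+1}\le T}\frac{(\theta_k-\hat\eta_k)^2}{\theta_k\hat\eta_k}\Lambda_k\bar G_k. \tag{13}$$

*Step 4: choice of the reference step-size.* For the general bound we may assume $M\le2m$, as in the previous proof. Take $\theta_k=M/\sqrt{a_k}$. The fraction in (13) is at most $w^2/(Mm)+O(a_k^{\beta-1})$. By (5), (10) and (11), the last sum is at most $C+4w^2\ln T$.

In case (i), take $\theta_k=\hat\eta_k$. The last sum vanishes. The first is finite, because $|\hat\eta_k-\hat\eta_{k-1}|$ is at most the variation of $\eta_t$ on $J_{k-1}\cup J_k$.

In case (ii), put $\Psi=m+w\psi$, and suppose first that $\gamma<1$. For $i=1,2$, the average of $\Psi(t^\gamma/\lambda)^i$ over $J_k$ is
$$\int_0^1\Psi^i+O\big(a_k^{\gamma-1}+a_k^{\beta-1}+a_k^{1-\gamma-\beta}\big).$$
The first error comes from replacing the sum by an integral, at a cost of $O(1)$ per period by bounded variation. The second comes from the variation of the derivative of $t^\gamma$ on $J_k$. The third comes from the two incomplete periods. For $\gamma=1$ and integer $\lambda$, use the discrete mean over a period in place of the integral. Only the third error then occurs.

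Thus $\hat\eta_k=\theta_k(1+O(a_k^{-\tau}))$ for some $\tau>0$, where $\theta_k=a_k^{-1/2}\int\Psi^2/\int\Psi$ is decreasing. Now (11) and (13) bound $F_T$. ∎

## B Proofs for Section 4

Passing to the sub-band changes $w$ by a factor of at most two. We therefore carry out the construction for $M\le2m$. Put $\epsilon=w/M\le\frac12$ and $\kappa=1/100$. The constants $c,C$ depend only on $\lambda_0$. Asymptotic notation and the word "large" may depend on all fixed parameters.

### B.1 Cycles and the Thermometer

The *phase* of iteration $t$ is $t^{1-p}/\lambda$. Cycle $n$ is the set $I_n=[t_n,t_{n+1})$ of iterations with phase in $[n,n+1)$. Its *hot window* consists of the phases in $n+[\frac1{16},\frac18)$, and its *cold window* of the phases in $n+s_0+[\frac1{16},\frac18)$. The *mass* of a set of iterations is the sum of its step-sizes.

Over a phase interval of length $a$ in a cycle $n\ge1$, the sum of $t^{-p}$ differs from $\lambda a/(1-p)$ by at most 1. So a phase interval of length $1/16$ has mass at least $300$, and a cycle has mass at most $\Lambda:=3\lambda_0$.

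Define
$$\delta_n=(\lambda n)^{-p/(1-p)},\quad \phi(\eta)=\frac{\eta}{1-\eta/4},\quad\rho_n=\sqrt{\phi\big((m+\tfrac w2)\delta_n\big)},\quad\ell_n=\frac{\epsilon\rho_n}{100}.$$
On $I_n$ we have $\delta_{n+1}\le t^{-p}\le\delta_n$. Since $1\le\eta\phi'(\eta)/\phi(\eta)\le\frac43$ on $(0,1]$,
$$\rho_n^2\ge M\delta_n/2,\qquad 1\le\rho_k/\rho_n=\ell_k/\ell_n\le n/k\quad(k\le n). \tag{14}$$

Split the noise as $\xi_t=(\zeta_t,\xi_t')\in\mathbb R\times\mathbb R^{d-1}$. Let $\tilde y_1=0$ and $\tilde y_{t+1}=(1-\eta_t/2)\tilde y_t-\eta_t\xi_t'$. Then $\tilde y_t\sim N(0,v_tI/d)$, where $v_1=0$ and
$$v_{t+1}=(1-\eta_t/2)^2v_t+\eta_t^2=(1-\eta_t/2)^2v_t+\big(1-(1-\eta_t/2)^2\big)\phi(\eta_t).$$

**Lemma B.1.** *For large $n$, we have $\rho_n^2/4\le v_t\le2\rho_n^2$ for $t_n\le t\le t_{n+1}$. Moreover, $\sqrt{v_t}\ge\rho_n+9\ell_n$ in the hot window, and $\sqrt{v_t}\le\rho_n-9\ell_n$ in the cold window.*

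*Proof.* The number $v_t$ is a weighted average of $v_1$ and the earlier values $\phi(\eta_j)$. Everything preceding a stretch of mass $P$ has total weight at most $e^{-P}$.

In cycle $n$, the ratio $\eta_j/((m+w/2)\delta_n)$ is within $2\epsilon/3+o(1)$ of 1. Hence $\phi(\eta_j)/\rho_n^2$ is within $\epsilon+o(1)$ of 1. The weights of earlier cycles decay geometrically, so (14) gives $|v_t/\rho_n^2-1|\le\epsilon+o(1)$. This proves the first claim.

Where $\psi\ge\frac34$, we have $\phi(\eta_j)/\rho_n^2\ge1+\epsilon/4-o(1)$. Every iteration in the hot window directly follows such a stretch of mass at least $300$. There, for large $n$,
$$v_t/\rho_n^2\ge1+\epsilon/4-\tfrac54\epsilon e^{-300}-o(1)\ge1+\epsilon/5.$$
In the same way, $v_t/\rho_n^2\le1-\epsilon/5$ in the cold window. Taking square roots finishes the proof. ∎

Fix $n_0\ge100$ such that Lemma B.1 holds for $n\ge n_0$. For $t_n\le t\le t_{n+1}$, put $D_t=-\sum_{j=t_n}^{t-1}\eta_j\zeta_j$, and let $Z_n=\max_t|D_t|/\ell_n$. Call cycle $n$ *good* if
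$$Z_n\le\kappa/4\qquad\text{and}\qquad\big|\|\tilde y_t\|-\sqrt{v_t}\big|\le\ell_n\quad\text{for all }t\in I_n.$$
Set $K_n=0$ for a good cycle, and $K_n=\lceil\Lambda+Z_n\rceil+2$ for a bad one.

**Lemma B.2.** *If $d\ge C\epsilon^{-4}$, then with probability at least $19/20$,*
$$\sum_{j=n_0}^{n-1}K_j\le\frac{\epsilon}{200}(n-n_0)\qquad\text{for all }n\ge n_0.$$

*Proof.* We have $\sum_{I_n}\eta_t^2\le2\Lambda\rho_n^2$, so Doob's inequality gives $\mathbb EZ_n^2\le C/(\epsilon^2d)$.

Let $A_t=\|\tilde y_t\|^2-(d-1)v_t/d$. Within cycle $n$, the process $A_t/\prod_{j=t_n}^{t-1}(1-\eta_j/2)^2$ is a martingale. The product lies in $[e^{-2\Lambda},1]$, and $\mathbb EA_t^2\le8\rho_n^4/d$. Doob's inequality gives $\mathbb E\max_{I_n}A_t^2\le C\rho_n^4/d$. Also
$$\big|\|\tilde y_t\|-\sqrt{v_t}\big|\le(|A_t|+v_t/d)/\sqrt{v_t}.$$
Thus a cycle is bad with probability at most $C/(\epsilon^2d)$, and
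$$\mathbb EK_n\le\mathbb EK_n^2\le C/(\epsilon^2d).$$

For $n'>n$, the Markov property gives
$$\operatorname{Cov}(K_n,K_{n'})=\operatorname{Cov}\big(\mathbb E[K_n\mid\tilde y_{t_{n+1}}],\ \mathbb E[K_{n'}\mid\tilde y_{t_{n'}}]\big).$$
These two Gaussian vectors consist of independent coordinate pairs with common correlation
$$\varrho=\sqrt{v_{t_{n+1}}/v_{t_{n'}}}\prod_{t=t_{n+1}}^{t_{n'}-1}(1-\eta_t/2)\le C\,2^{-(n'-n)}.$$
Gebelein's inequality [8] states that square-integrable functions of two such vectors have correlation at most $\varrho$ in absolute value. Hence the sum of the first $i$ variables $K_j$ has mean and variance at most $Ci/(\epsilon^2d)$.

For $d\ge C\epsilon^{-4}$, Chebyshev's inequality shows that this sum exceeds $\epsilon i/400$ with probability at most $1/(40i)$. Take a union bound over $i=1,2,4,\dots$. Any other $i$ is covered by the next power of two. ∎

### B.2 The Objective

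Let $\omega(a)$ equal $0$ for $a\le0$, $2a^2$ on $[0,\frac12]$, $1-2(1-a)^2$ on $[\frac12,1]$, and $1$ for $a\ge1$. Then $0\le\omega'\le2$, and $\omega'$ is 4-Lipschitz.

Set $b_{n_0}=0$ and $b_{k+1}=b_k+2\ell_k$. We call $[b_k,b_{k+1}]$ *cell $k$*, and its endpoints and midpoint its *nodes*. Let $s(u)$ be linear on each cell with $s(b_k)=\kappa\ell_k$, and let $s(u)=\kappa\ell_{n_0}-u/2$ for $u<0$. With $\chi_k(r)=\omega((r-\rho_k)/\ell_k)$, define
$$V(u,r)=-\int_0^us+3\kappa\sum_{k\ge n_0}\ell_k^2\left[(1-\chi_k(r))\,\omega\Big(\frac{u-b_k}{\ell_k}\Big)+\chi_k(r)\,\omega\Big(\frac{u-b_k}{\ell_k}-1\Big)\right], \tag{15}$$
$$f(u,y)=\tfrac14\|y\|^2+V(u,\|y\|),\qquad x_1=0.$$

The $k$-th bracket is $0$ to the left of cell $k$ and $1$ to its right. Inside cell $k$, almost everywhere,
$$|\partial_{uu}V|\le13\kappa,\qquad|\partial_{ur}V|\le12\kappa,\qquad|\partial_{rr}V|\le12\kappa.$$
There $\partial_rV$ vanishes unless $r\ge\rho_k$. Direct differentiation now gives the following properties.

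- **(V1)** The function $f$ is 1-smooth, and $\partial_uV$ is $\frac12$-Lipschitz in $u$. For $u\le0$, we have $\partial_uV\le u/2$ and $\partial_rV=0$.
- **(V2)** In cell $k$, we have $\partial_uV\le6\kappa\ell_k$ and $|\partial_rV|\le\min\{6\kappa\ell_k,\kappa r\}$.
- **(V3)** The inequality $\partial_uV\le-\kappa\ell_{k+1}$ holds at the nodes of cell $k$ for every $r$. It holds on the whole first half of the cell if $r\ge\rho_k+\ell_k$, and on the whole second half if $r\le\rho_k$.

For $u\le0$ we have $V\ge0$. In cell $k$,
$$V\ge\kappa\sum_{j=n_0}^{k-1}\ell_j^2-2\kappa\ell_k^2. \tag{16}$$
Put $H_n=\kappa\sum_{j=n_0}^n\ell_j^2$ and $\Gamma_T=\sum_{t\le T}t^{-2p}$. Since $\sum_{I_j}t^{-2p}\le3\lambda\delta_j$, (14) gives $\ell_j^2\ge cw^2\sum_{I_j}t^{-2p}$. Thus, for large $n$,
$$H_n\ge cw^2\,\Gamma_{t_{n+1}}\longrightarrow\infty. \tag{17}$$
In particular, the cells cover $[0,\infty)$, the function $f$ is coercive, and $f(x_1)-f^*\le2\kappa\ell_{n_0}^2\le w$. If $p>0$, this gap tends to zero as $n_0\to\infty$.

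### B.3 The Climb

Write $x_t=(u_t,y_t)$ and $r_t=\|y_t\|$.

**Lemma B.3.** *Let $N\le\infty$. Suppose that $V$ satisfies (V1) and (V2), that (V3) holds for $k\le N$, and that the step-size is resonant before $t_N$. If $d\ge C\epsilon^{-4}$, then with probability at least $9/10$,*
$$u_t\ge b_{\lceil0.99n\rceil}\qquad\text{whenever }3n_0\le n<N\text{ and }t_n\le t\le t_{n+1}.$$

*Proof.* By (V1), the map $u\mapsto u-\eta_t\partial_uV(u,r)$ is non-decreasing for every $r$. The negative part of its value is at most $(1-\eta_t/2)u_-$. For centered $X$, we have $\mathbb E(a+X)_-^2\le a_-^2+\mathbb EX^2$. Induction therefore gives $\mathbb E(u_t)_-^2\le v_t/d$.

It follows that $u_{t_{n_0}}\ge-\kappa\ell_{n_0}/4$ with probability at least $19/20$. We work on the intersection of this event with that of Lemma B.2. Define
$$k_n=n-\sum_{j=n_0}^{n-1}K_j,\qquad\text{so that}\qquad\max\{n_0,(1-\epsilon/200)n\}\le k_n\le n.$$
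We prove by induction on $n$ that
$$u_{t_n}\ge b_{k_n}-\kappa\ell_n/4,\qquad\|y_{t_n}-\tilde y_{t_n}\|\le\ell_n/2. \tag{18}$$
The two recursions for $y$ and $\tilde y$ give
$$\|y_{t+1}-\tilde y_{t+1}\|\le(1-\eta_t/2)\|y_t-\tilde y_t\|+\eta_t|\partial_rV(u_t,r_t)|. \tag{19}$$
Since $|\partial_rV|\le6\kappa\ell_{n_0}$ everywhere, (18) holds for $n=n_0$.

Assume (18) for $n$. Write $k=k_n$, $k'=\min\{k_n,k_{n+1}\}$ and $\varsigma=\kappa\ell_n/4$. A point $u\ge b_{k'}-\ell_n$ is either negative or in a cell of index at least $n/2$. By (14), (V1) and (V2),
$$\partial_uV\le12\kappa\ell_n,\qquad|\partial_rV|\le12\kappa\ell_n\qquad\text{for }u\ge b_{k'}-\ell_n. \tag{20}$$

*A bad cycle loses few cells.* Here $k'=k_{n+1}=k-\lceil\Lambda+Z_n\rceil-1$. Each cell to the left of $b_k$ has length at least $2\ell_n$. Induction on $t$, using (20), gives
$$u_t\ge b_k-\varsigma-12\kappa\Lambda\ell_n-Z_n\ell_n\ge b_{k_{n+1}}\qquad(t_n\le t\le t_{n+1}).$$

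*In a good cycle, nodes prevent retreat.* Put $\bar u_t=u_t-D_t$. Then $|D_t|\le\varsigma$ and $\bar u_{t+1}=\bar u_t-\eta_t\partial_uV(\bar u_t+D_t,r_t)$. Let $a$ be within $\varsigma$ of a point at which $\partial_uV(\cdot,r_t)\le-\frac34\kappa\ell_n$. Monotonicity and the Lipschitz bound in (V1) give
$$\bar u_t\ge a\quad\Longrightarrow\quad\bar u_{t+1}\ge a+\eta_t\kappa\ell_n/2. \tag{21}$$
Since $\ell_{k+1}\ge\frac34\ell_n$, (V3) shows that (21) always applies within $\varsigma$ of a node of cell $k$. In particular, $u_t\ge b_k-2\varsigma$ throughout the cycle.

*The thermometer stays accurate.* In both kinds of cycle we have shown that $u_t\ge b_{k'}-\ell_n$. By (19) and (20), $\|y_t-\tilde y_t\|\le\ell_n/2$ throughout the cycle. At its end, this distance is at most $(24\kappa+e^{-150})\ell_n\le\ell_{n+1}/2$.

*A good cycle gains one cell.* By (14), $\rho_n\le\rho_k\le\rho_n+\ell_n$ and $\ell_k\le1.01\ell_n$. Lemma B.1 then gives $r_t\ge\rho_n+7\ell_n\ge\rho_k+\ell_k$ in the hot window, and $r_t\le\rho_k$ in the cold window.

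In the hot window, (V3) allows us to apply (21) with $a=\min\{\bar u_t,b_k+\ell_k+\varsigma\}$. The available advance is at least $300\kappa\ell_n/2=1.5\ell_n$, which exceeds $\ell_k+2\varsigma$. Thus $\bar u_t$ reaches $b_k+\ell_k+\varsigma$, and the middle node keeps it at or above that level.

In the same way, the cold window brings $\bar u_t$ to $b_{k+1}+\varsigma$, and the right node keeps it at or above that level. Hence $u_{t_{n+1}}\ge b_{k+1}=b_{k_{n+1}}$.

This proves (18) for $n+1$. Finally, for $n\ge3n_0$ we have $b_{k'}-\ell_n\ge b_{k'-1}\ge b_{\lceil0.99n\rceil}$. ∎

**Proof of Theorem 4.1.** Apply Lemma B.3 with $N=\infty$. The sequence $\ell_j$ is non-increasing, so (16) gives $f(x_T)\ge H_n/2$ for all large $n$ and all $T\in I_n$. Now use (17) and $f^*\le0$. The initial gap was bounded after (17). ∎

### B.4 The Descent

**Lemma B.4.** *Fix $B>0$. Let $T_0\in I_N$ be large, and let $T\ge T_0$. Suppose that the step-size is resonant up to $T_0$ and at most $M$ afterwards. Suppose also that $g>0$ and*
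$$\sum_{t\le T}\eta_t^2\le B\,\Gamma_{T_0},\qquad g\le\kappa\ell_{N+1},\qquad g^2\sum_{t\le T}\eta_t\le H_N/10.$$
*Then $V$ can be modified, keeping (V1), (V2) and $f(x_1)-f^*\le2\kappa\ell_{n_0}^2$, so that with probability at least $4/5$,*
$$\|\nabla f(x_t)\|\ge g\qquad\text{for all }T_0\le t\le T.$$

*Proof.* Put $N'=\lceil0.9N\rceil$ and $\Xi=\Gamma_{T_0}^{3/4}$. Delete the summands with $k\ge N'$ from (15), and keep $s$ unchanged up to $b_{N+1}$. Beyond that point, let $s$ decrease with slope $-\frac12$ until it equals $g$, at a point $u^\dagger$. Keep $s=g$ up to
$$u^\ddagger=u^\dagger+g\sum_{t\le T}\eta_t+2\Xi.$$
Then let $s$ decrease with slope $-\frac12$ to zero and remain zero. Properties (V1) and (V2) still hold, and (V3) holds for $k\le N$.

For large $N$, monotonicity of $\ell_k$ gives $\kappa\sum_{k=N'}^N\ell_k^2\le0.11H_N$. Thus $V(b_{N'},r)\ge0.89H_N$. The total drop to the right of $b_{N'}$ is at most
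$$0.22H_N+0.1H_N+2g\Xi+\kappa^2\ell_{N+1}^2.$$
The last two terms are $o(H_N)$ by (17). So $V\ge0$ to the right of $b_{N'}$, and the bound on the initial gap is preserved.

By Lemma B.3, with probability at least $9/10$,
$$u_{t_N}\ge b_{\lceil0.99(N-1)\rceil}\ge b_{N'}+0.1N\ell_N\ge b_{N'}+2\Xi.$$
The last step uses $N\ell_N\asymp T_0^{1-3p/2}$ and $\Xi=O(T_0^{3/4-3p/2}\ln T_0)$. By Kolmogorov's inequality, all partial sums of $\sum_{t\le T}\eta_t\zeta_t$ have absolute value at most $\Xi$, except with probability at most $B\Gamma_{T_0}^{-1/2}=o(1)$. Assume both events.

The drift of $u$ is non-negative on $[b_{N'},\infty)$, so $u_t\ge b_{N'}$ for $t_N\le t\le T$. On the other side, monotonicity of the update gives
$$u_{t+1}\le\max\{u_t,u^\dagger\}+\eta_tg-\eta_t\zeta_t.$$
Summing from the last time at which $u\le u^\dagger$ shows that $u_t\le u^\ddagger$. On $[b_{N'},u^\ddagger]$ we have $|\partial_uf|=s(u)\ge g$. ∎

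**Proof of Theorem 4.2.** Here $m$ denotes the lower constant of the original band. Take $p=\frac12$, and choose $n_0$ so that $2\kappa\ell_{n_0}^2\le\Delta$. Let $T_0=\lceil T^{1/4}\rceil$. If $M\le2m$, use the resonant step-size throughout. Otherwise, use it up to $T_0$ and use $m/\sqrt t$ afterwards.

For large $T$, both choices satisfy $\sum\eta_t\le5m\sqrt T$ and $\sum\eta_t^2\le5\Gamma_{T_0}$. Moreover, $H_N\ge cw^2\ln T$ and $\ell_{N+1}^2\asymp T^{-1/8}$. So Lemma B.4 applies with $g^2=cw^2\ln T/(m\sqrt T)$ for a sufficiently small $c$.

It remains to treat $t<T_0$. We have $\|\nabla f(x_1)\|=\kappa\ell_{n_0}\ge g$, and (V2) gives $\|\nabla_yf\|\ge\|y\|/4$. Given $\mathcal F_t$, the coordinates of $y_{t+1}$ are independent Gaussians with variance at least $m^2/(dT_0)$. Bounding the density of four of them gives
$$\mathbb P(\|y_{t+1}\|<4g)=O(g^4T_0^2).$$
The union over $t<T_0$ has probability $O(T^{-1/4}\ln^2T)$, which tends to zero. ∎

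**Proof of Theorem 4.4.** Take $p=0$ and $T_0=S_1$. Then $\Gamma_{T_0}=S_1$, $H_N\ge cw^2S_1$ and $\kappa^2\ell_{N+1}^2\ge cw^2/M$. In both cases, $\sum\eta_t^2\le2\alpha S_1/(\alpha-1)$.

In case (A), $\sum\eta_t\le MS_1\alpha/(\alpha-1)$. Apply Lemma B.4 with $g^2=c(1-1/\alpha)w^2/M$.

In case (B), there are at most $\log_\alpha T$ stages for large $T$, so $\sum\eta_t\le2MS_1\log_\alpha T$. Apply Lemma B.4 with $g^2=cw^2/(M\log_\alpha T)$. ∎
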